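# Weight Decay as a Sparsity Budget: The Implicit $L_0$ Constraint of Composed Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse training asks for a prescribed number of nonzero weights, whereas the implicit bias of an optimizer is usually a norm. We show that composing a bounded optimizer step with a hyperbolic mirror map turns decoupled weight decay into a constraint on the number of nonzeros. With weight decay $\lambda$ and steps in the unit $L_p$ ball, $p<\infty$, all but at most $\lambda^{-p}$ weights are exponentially small in the cumulative learning rate. This holds for every loss, architecture and gradient noise. With spectral descent, at most $\lambda^{-2}$ weights survive in each row and column.

A suitable normalization also finds good masks. Suppose that the loss has restricted condition number $\kappa$, and start from zero. Magnitude pruning of some checkpoint to $O(\kappa s)$ weights, followed by one gradient step, matches the best $s$-sparse model up to a vanishing error and a gradient noise term. In contrast, on least squares problems with $s=2$ and $\kappa\le 36$, full-batch gradient descent, AdamW and HORST need a constant fraction of all weights, when started at zero with Adam's $\epsilon=0$.

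## 1 Introduction

The cost of large transformers has made pruning a standard tool, and its success depends on how the model was trained. Jacobs, Jain and Burkholz (2026) trace this dependence to the geometry of the optimizer. Steepest descent takes bounded steps, which keeps training stable, while entropic mirror descent favors a small $L_1$ norm. Their optimizer HORST applies an entropic mirror step to Adam's update and improves sparse transformers considerably.

Their implicit bias theorem concerns linear classifiers in continuous time, without weight decay. It leaves two questions open. How sparse will a general network be? Is the mask obtained by magnitude pruning a good one? They also ask whether the bias of spectral descent can be controlled by composition.

We answer these questions by including weight decay. Steepest descent with decoupled weight decay $\lambda$ is known to confine the weights to a norm ball of radius $1/\lambda$ (Xie and Li, 2024). After composition with the entropy mirror map, a base step $a$ produces the dynamics
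$$\dot\theta=-|\theta|\odot a-\lambda\theta .$$
To keep a weight alive, the optimizer must now spend an average step of size $\lambda$ on it, however small that weight is. If $a$ is bounded in $L_p$, it can pay for only $\lambda^{-p}$ weights. The norm constraint has moved from the weights to their sign pattern. Table 1 lists the consequences.

| Norm of the base step | Weight decay alone | After composition |
|---|---|---|
| $L_p$, $p<\infty$ | $L_p$ ball | at most $\lambda^{-p}$ nonzeros |
| Largest $L_2$ norm of a block | blockwise ball | at most $\lambda^{-2}$ nonzeros per block ($N{:}M$ sparsity) |
| Spectral (Muon) | spectral ball | at most $\lambda^{-2}$ nonzeros per row and per column |
| Root mean square of the $k$ largest entries | norm ball | at most $k/\lambda^2$ nonzeros if $\lambda>1$ |
| Schatten-$p$, $p<\infty$, with the spectral mirror map | Schatten ball | rank at most $\lambda^{-p}$ |
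| $L_\infty$ (sign descent) | box | no constraint if $\lambda<1$, only $\theta=0$ if $\lambda>1$ |

*Table 1: Constraints on the accumulation points of training, for any loss.*

The last row shows that sign descent, the usual proxy for Adam, offers no budget between all and nothing. A budget requires a normalization that couples the coordinates.

**Contributions:**

- We prove the implicit $L_0$ constraint in discrete time, for every norm and every sequence of bounded steps (Theorem 4.1). For all but finitely many $\lambda$, it describes exactly which points can be limits of composed steepest descent (Theorem 4.2).
- Under restricted strong convexity and smoothness, we show that a composed optimizer produces a magnitude mask of size $O(\kappa s)$ that competes with the best $s$-sparse model (Theorem 5.1). It never thresholds the weights, and its iterates need not converge. The result extends to neurons and to rank.
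- We give well-conditioned problems on which $L_p$ steepest descent with $p\ge2$, AdamW and HORST need masks of size $\Omega(n)$ for this task, when run from zero with exact gradients and $\epsilon=0$ (Theorem 5.3).
- For spectral descent, we determine the attainable masks up to a factor of four in the degree. For consistent layerwise regression with small weight decay, we prove convergence to a minimum $L_1$ solution (§6).

## 2 Related work

**Steepest descent and weight decay.** Decoupled weight decay enforces convex constraints for AdamW (Xie and Li, 2024), Lion (Chen et al., 2024) and general normalized steepest descent (Pethick et al., 2025). BMuon (Assalouh et al., 2026) interpolates between the norm of Muon (Jordan et al., 2024) and channel-sparse norms to improve compressibility. A norm ball can favor sparse points, but it always contains dense ones. Our constraint sets are finite unions of orthants of coordinate subspaces. Galanti et al. (2022) obtain an approximate rank bound for SGD with weight decay by another mechanism, the low rank of minibatch gradients.

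**Mirror descent and reparameterizations.** With the raw gradient as its base step, our update is exponentiated gradient (Kivinen and Warmuth, 1997) in its hyperbolic form (Ghai et al., 2020). The shrinking scale of the mirror map is the one that weight decay induces for the reparameterization $m\odot w$ (Jacobs and Burkholz, 2025). HAM (Jacobs, Gadhikar, Rubio-Madrigal and Burkholz, 2026), steepest mirror flows (Jacobs, Zhou and Burkholz, 2026) and HORST build on this geometry. Aloradi et al. (2026) control sparsity by adapting the regularization strength during training, whereas our $\lambda$ stays fixed.

We use the standard potential argument for exponentiated gradient, and its matrix version (Tsuda et al., 2005). The comparison of an averaged step with a threshold appears in regularized dual averaging (Xiao, 2010). Counting survivors through their logarithmic growth rates is familiar from competitive exclusion in ecology (Levin, 1970).

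**Sparse optimization.** Iterative hard thresholding underlies the AC/DC pipeline (Peste et al., 2021) used with HORST. It competes with $s$-sparse models using $O(\kappa^2s)$ weights (Jain et al., 2014), and this is tight for the standard step size (Liu and Barber, 2020). Specially designed thresholding algorithms achieve $O(\kappa s)$ (Liu and Barber, 2020; Axiotis and Sviridenko, 2022). Under a variant of the Small-Set Expansion Hypothesis, no polynomial-time algorithm achieves $O(\kappa^{1-\delta}s)$ (Lin et al., 2026). Theorem 5.1 reaches the same $O(\kappa s)$ level through implicit bias and one-shot magnitude pruning. Its convergence rate is slower than the linear rate of those algorithms.

## 3 Composed operators with weight decay

Scalar functions and the norms $\|\cdot\|_p$ act entrywise, also on matrices. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm nuc}$ for the spectral and nuclear norms. The $j$-th largest magnitude in $x\in\mathbb R^n$ is $|x|_{(j)}$.

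**Base operators.** Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. A base optimizer supplies steps $a_t$ with $\|a_t\|\le1$. They may depend on the past in any way, for example through momentum or minibatches.

**Example 3.1** (Steepest operator). Take $a_t=S(g_t)$, where $g_t$ is a gradient estimate and $S(g)\in\arg\max_{\|a\|\le1}\langle g,a\rangle$. For $L_\infty$ we use $S(g)=\operatorname{sign}(g)$ with $\operatorname{sign}(0)=0$. For the spectral norm we use $S(U\Sigma V^\top)=UV^\top$, with the compact singular value decomposition.

**Example 3.2** (Top-$k$ normalization). For $k\le n$, define the norm
$$\rho(g)=\Big(\frac1k\sum_{j\le k}|g|_{(j)}^2\Big)^{1/2}.$$
Take $a_t=g_t/\rho(g_t)$, with $a_t=0$ if $g_t=0$. Like the steepest operator, this step is bounded and invariant to the scale of the loss.

**Composition.** We feed the base step to the hyperbolic mirror map $u=\operatorname{arcsinh}(\theta/\gamma)$. Weight decay shrinks $\theta$ and $\gamma$ together.

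> **Algorithm 1** (Hyperbolic composition with weight decay)
>
> **Require:** initialization $\theta_0$, scale $\gamma>0$, weight decay $\lambda>0$, learning rates $\eta_t>0$.
>
> Set $\gamma_0=\gamma$ and $u_0=\operatorname{arcsinh}(\theta_0/\gamma)$. For $t=0,1,\dots$, obtain $a_t$ and set
> $$u_{t+1}=u_t-\eta_ta_t,\qquad \gamma_{t+1}=e^{-\lambda\eta_t}\gamma_t,\qquad \theta_{t+1}=\gamma_{t+1}\sinh u_{t+1}.$$

We write $\tau_t=\sum_{i<t}\eta_i$, so that $\gamma_t=\gamma e^{-\lambda\tau_t}$. In terms of the weights,
$$\theta_{t+1}=e^{-\lambda\eta_t}\Big(\theta_t\odot\cosh(\eta_ta_t)-\sqrt{\theta_t^2+\gamma_t^2}\odot\sinh(\eta_ta_t)\Big).$$
To first order in $\eta_t$, this is the composed operator $M_RS$ of Jacobs, Jain and Burkholz (2026) with decoupled weight decay. At $\gamma_t=0$ it is the exponential step of HORST, $\theta\mapsto\theta\odot\exp(-\eta\operatorname{sign}(\theta)\odot a-\eta\lambda)$.

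**Definition 3.3** (Pattern cost). The pattern cost of $\theta$ is
$$\nu(\theta)=\min\{\|v\|:\ v\in\partial\|\theta\|_1\}.$$
Here $v\in\partial\|\theta\|_1$ means that $v_j=\operatorname{sign}(\theta_j)$ if $\theta_j\ne0$, and $|v_j|\le1$ otherwise.

The pattern cost depends only on $\operatorname{sign}(\theta)$. For the $L_p$ norm with $p<\infty$, it equals $\|\theta\|_0^{1/p}$.

## 4 Constraint characterization

Our first result makes no assumption on the loss.

**Theorem 4.1** (Implicit $L_0$ constraint). *Run Algorithm 1 with any steps satisfying $\|a_t\|\le1$.*

*(a) If $\tau_t\to\infty$, every accumulation point $\theta_\infty$ satisfies $\lambda\,\nu(\theta_\infty)\le1$.*

*(b) Let $J\subseteq[n]$ and $1\le m\le|J|$. Suppose that, for every vector in the unit ball, any $m$ of its entries in $J$ have mean magnitude at most $c$. Then, at every step $t$, the $m$-th largest magnitude of $\theta_t$ within $J$ is at most*
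$$(\|\theta_0\|_\infty+\gamma)\,e^{-(\lambda-c)\tau_t}.$$

*Proof.* Write $u_t=u_0+\tau_tb_t$, with $b_0=0$. For $t\geq1$, the vector $b_t$ is a convex combination of $-a_0,\dots,-a_{t-1}$, so $\|b_t\|\le1$.

(a) Pass to a subsequence along which $\theta_t\to\theta_\infty$ and $b_t$ converges, and call the latter limit $\lambda v$. Since $u_t=\operatorname{arcsinh}(e^{\lambda\tau_t}\theta_t/\gamma)$, we have $|u_{t,j}|\le\lambda\tau_t+O(1)$ along this subsequence. If $\theta_{\infty,j}\ne0$, then moreover $u_{t,j}=\operatorname{sign}(\theta_{\infty,j})\lambda\tau_t+O(1)$. Dividing by $\tau_t$ gives $v\in\partial\|\theta_\infty\|_1$, and $\lambda\|v\|\le1$.

(b) Among any $m$ indices in $J$, one has $|b_{t,j}|\le c$. For this index,
$$|\theta_{t,j}|\le\tfrac12\gamma e^{-\lambda\tau_t}e^{|u_{0,j}|+c\tau_t},$$
and $\frac12\gamma e^{|u_{0,j}|}\le|\theta_{0,j}|+\gamma$. $\square$

For the $L_p$ norm we may take $c=m^{-1/p}$, which is below $\lambda$ as soon as $m>\lambda^{-p}$. A block in the second row of Table 1 has $L_2$ norm at most one. So does each row and column of a matrix in the spectral unit ball. In both cases $c=m^{-1/2}$. For $\rho$ and $m\le k$, we may take $c=\sqrt{k/m}$. The set of large weights is free to change during training.

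The next theorem shows that the constraint is sharp, and describes how the loss acts on the limit.

**Theorem 4.2** (Sharpness and stationarity). *Run Algorithm 1 with $a_t=S(\nabla f(\theta_t))$ and $\tau_t\to\infty$.*

*(a) Let $\lambda\nu(\theta^*)<1$ and $\sum_t\eta_t^2<\infty$. For $f(\theta)=\frac12\|\theta-\theta^*\|_2^2$, the iterates converge to $\theta^*$ from every initialization.*

*(b) Let $f$ be any $C^1$ loss. If $\theta_t\to\theta_\infty$, there is $v\in\partial\|\theta_\infty\|_1$ with*
$$\lambda\|v\|\le1\qquad\text{and}\qquad\langle\nabla f(\theta_\infty),-\lambda v\rangle=\|\nabla f(\theta_\infty)\|_* .$$

The proof is in Appendix B.1. The function $\nu$ takes finitely many values. Hence, for all but finitely many $\lambda$, the set of possible limits is exactly $\{\theta:\lambda\nu(\theta)\le1\}$.

For $1<p<\infty$ and $1/p+1/q=1$, the equality case of Hölder's inequality turns (b) into
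$$-\nabla f(\theta_\infty)\in\lambda^{p-1}\|\nabla f(\theta_\infty)\|_q\;\partial\|\theta_\infty\|_1 .$$
The limit is thus stationary for an $L_1$ penalty whose strength adapts to the gradient. For $p=\infty$ and $\lambda<1$, (b) forces $\nabla f(\theta_\infty)=0$, so no penalty remains.

**The alternating scheme.** HORST alternates an additive and an exponential step, and has no shrinking scale $\gamma_t$. With Adam's step replaced by $\eta a_t$, it reads
$$\theta_{t+\frac12}=(1-\eta\lambda_0)\theta_t-\eta a_t,\qquad \theta_{t+1}=\theta_{t+\frac12}\odot\exp\big(-\alpha\eta\operatorname{sign}(\theta_{t+\frac12})\odot a_t-\eta\beta\big),\tag{1}$$
where $\alpha>0$, $\beta\ge0$ and $0\le\eta\lambda_0\le1$. An approximate budget holds here too.

**Proposition 4.3.** *In (1), let $\|a_t\|_p\le1$ with $p<\infty$, and let $\lambda=(\lambda_0+\beta)/\alpha>0$. Suppose that $\|\theta_t\|_\infty\le M$ for all $t$. If $0<\varepsilon<\vartheta\le M$ and $\eta\alpha\lambda\le\log(M/\varepsilon)$, then*
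$$\limsup_{t\to\infty}\#\{j:|\theta_{t,j}|\ge\vartheta\}\le\lambda^{-p}\left[\Big(1+\frac1{\alpha\varepsilon}\Big)\frac{\log(M/\varepsilon)}{\log(\vartheta/\varepsilon)}\right]^p .$$

*Proof.* In each coordinate,
$$|\theta_{t+1}|\le\big(e^{-\eta\alpha\lambda}|\theta_t|+\eta|a_t|\big)e^{\alpha\eta|a_t|}\le\max\{e^{-\eta\alpha\lambda}|\theta_t|,\varepsilon\}\,e^{\eta(\alpha+1/\varepsilon)|a_t|}.$$
Put $U=\log(M/\varepsilon)$ and $y_t=\log\max\{|\theta_t|/\varepsilon,1\}\in[0,U]^n$. Then
$$y_{t+1}\le(y_t-\eta\alpha\lambda)_++\eta(\alpha+1/\varepsilon)|a_t|\le(1-\eta\alpha\lambda/U)\,y_t+\eta(\alpha+1/\varepsilon)|a_t|.$$
Therefore $\limsup_t\|y_t\|_p\le U(\alpha+1/\varepsilon)/(\alpha\lambda)$. Each counted coordinate has $y_{t,j}\ge\log(\vartheta/\varepsilon)$. $\square$

For fixed $M,\vartheta$ and $\varepsilon=\alpha^{-1/2}$, the bracket tends to one as $\alpha\to\infty$.

## 5 Prunability of composed optimizers

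A budget alone could be met by sending every weight to zero. We now show that top-$k$ normalization ranks the weights well.

Let $f$ be differentiable, and put $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. We assume that, for some $0<\mu\le L$,
$$\frac\mu2\|y-x\|_2^2\le D_f(y,x)\le\frac L2\|y-x\|_2^2\qquad\text{for all $2k$-sparse }x,y.\tag{2}$$
The restricted condition number is $\kappa=L/\mu$. The loss need not be convex on all of $\mathbb R^n$.

Let $P_t$ project onto the $k$ coordinates of $\theta_t$ with the largest magnitudes, breaking ties arbitrarily. The pruned checkpoint and its one-step refinement are
$$x_t=P_t\theta_t,\qquad x_t^+=x_t-\tfrac1LP_t\nabla f(x_t).$$
Both are supported on the magnitude mask of $\theta_t$.

**Theorem 5.1** (Magnitude masks). *Assume (2). Let $\lambda\ge1$, $s\ge1$ and*
$$400\lambda^2\kappa s\le k\le n .$$
*Fix $B>0$, a horizon $T$ and a scale $0<\gamma\le B/(nT)$. Put $\ell=\log(B/\gamma)$ and suppose that $T\ge16k\ell$. Run Algorithm 1 from $\theta_0=0$ with $\eta_t=\eta=\sqrt{\ell/(kT)}$ and $a_t=g_t/\rho(g_t)$, where $\rho(g_t-\nabla f(x_t))\le\zeta$ for all $t<T$.*

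*Then $\|\theta_t-x_t\|_\infty\le\gamma e^{-(\lambda-1)\eta t}$ at every step. Moreover, for every $s$-sparse $\theta^*$ with $\|\theta^*\|_1\le B$,*
$$\min_{t<T}f(x_t^+)\le f(\theta^*)+C\left(\frac{LB^2\ell}{T}+\frac{k\zeta^2}{\mu}\right),$$
*where $C$ is an absolute constant.*

The proof in Appendix B.2 has two main parts. Suppose that no checkpoint is good. A regret bound then shows that the gradients stay close, on average, to the fixed vector $\nabla f(\theta^*)$. Since the weights are a monotone function of the accumulated steps, their magnitude masks must capture the large entries of this vector. One gradient step on such a mask then gains more than the gap to $\theta^*$, a contradiction.

The comparator $\theta^*$ need not be a minimizer of $f$, and its gradient may be large and dense. The error $\zeta$ covers two practical effects:

- Gradients may be evaluated at the unpruned weights. If $\nabla f$ is $L'$-Lipschitz, this contributes at most $L'\gamma\sqrt{n/k}$ to $\zeta$. Reducing $\gamma$ costs only a logarithm.
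- Minibatch noise whose coordinates are conditionally centered and $\sigma^2$-sub-Gaussian contributes at most $\sigma\sqrt{2\log(2nT/\delta)}$, with probability $1-\delta$.

**Neurons and rank.** Let $\theta$ range over block-diagonal $n_1\times n_2$ matrices of a fixed shape. Apply $\sinh$ to the singular values, taking singular value decompositions blockwise. With one block per layer, the rank of $\theta$ is the total rank of the layers. With one row vector per block, it is the number of active neurons.

**Corollary 5.2.** *Theorem 4.1(b), with $J$ the set of all singular values, and Theorem 5.1 hold for this spectral mirror map under the following replacements. Magnitudes become singular values, $L_p$ norms become Schatten norms, sparsity becomes rank, and $n=(n_1+n_2)/2$. The number $k$ is at most the number of blockwise singular values, and $P_t$ projects onto the span of the $k$ leading rank-one singular directions of $\theta_t$.*

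The proof is in Appendix B.3.

**Separation from standard optimizers.** No choice of schedule, momentum, weight decay or stopping time gives the usual optimizers this guarantee.

**Theorem 5.3** (Separation). *Let $n\ge11$ and $p\in[2,\infty]$. There is a least squares loss $f$ on $\mathbb R^n$, with condition number at most $36$, that has the following properties.*

*(a) Some $2$-sparse $\theta^*$ with $\|\theta^*\|_1=1$ has $f(\theta^*)=1/6$.*

*(b) Run $L_p$ steepest descent from zero with exact gradients, normalized or not, with any learning rates, momentum and decoupled weight decay. For every nonzero iterate and every $k\le(n-2)/9$, all vectors supported on the $k$ largest magnitudes of that iterate have loss at least $1/5$.*

*For $p=\infty$, (b) also holds for AdamW and for HORST, with Adam's $\epsilon=0$ and the convention $0/0=0$.*

The proof is in Appendix B.4. On the same losses, Theorem 5.1 reaches loss at most $1/6+o(1)$ as $T\to\infty$, with a mask whose size does not depend on $n$.

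## 6 Composition with spectral descent

We return to the entrywise mirror map and take the spectral steepest operator as the base step. The *degree* of a mask is the largest number of nonzeros in any row or column.

**Corollary 6.1** (Attainable masks). *If $\|a_t\|_{\rm op}\le1$ and $\tau_t\to\infty$, the support of every accumulation point of Algorithm 1 has degree at most $\lambda^{-2}$. Conversely, every mask of degree $d\le\lambda^{-2}/4$ is the support of the limit of composed spectral descent for some quadratic loss and learning rate schedule.*

*Proof.* The first claim follows from Theorem 4.1(a), since the spectral norm dominates the $L_2$ norm of each row and column.

For the converse, view the mask as a bipartite graph. Marcus, Spielman and Srivastava (2015) show that every graph of maximum degree $d\ge2$ has an edge signing whose signed adjacency matrix has all eigenvalues at most $2\sqrt{d-1}$. For a bipartite graph, the largest eigenvalue is the spectral norm of the signed mask $W^*$. Thus $\lambda\nu(W^*)<2\lambda\sqrt d\le1$. For $d\le1$, the inequality $\lambda\nu(W^*)<1$ is immediate. Now apply Theorem 4.2(a). $\square$

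Within this constraint, the mirror map replaces the spectral bias by an entrywise $L_1$ bias. We prove this for the layerwise reconstruction loss used in post-training pruning (Frantar and Alistarh, 2023).

**Theorem 6.2** (Implicit bias). *Let $f(W)=\frac12\|WX-Y\|_2^2$ with $X\ne0$ and $Y=W^\circ X$. Let $Z$ solve the linear program $\max\{\langle Z,Y\rangle:\|ZX^\top\|_\infty\le1\}$, and suppose that*
$$\lambda\|Z\|_{\rm op}\|X\|_{\rm op}<1 .$$
*Run Algorithm 1 with the spectral steepest step $a_t=S(\nabla f(W_t))$, where $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. From every initialization, $W_t$ converges to a solution of*
$$\min\|W\|_1\qquad\text{such that}\qquad WX=Y .$$
*If $XX^\top$ is invertible with condition number $\kappa$, it suffices that $\lambda\sqrt\kappa\,\nu(W^\circ)<1$.*

The proof, in Appendix B.5, uses operator monotonicity of the square root. For whitened inputs, the last condition matches the necessary condition of Theorem 4.1(a), except in the case of equality.

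## 7 Conclusion and future work

Composing a bounded step with the hyperbolic mirror map changes the role of weight decay. Its strength bounds the number of surviving weights for any loss, and the norm of the step determines their structure. Under restricted curvature, top-$k$ normalization yields magnitude masks of the same order of size as the best known sparse solvers. Standard optimizers can need a constant fraction of all weights.

These results have limits. The budget bounds absolute magnitudes, so a scale-invariant layer may meet it by shrinking as a whole. Theorem 5.1 concerns the best checkpoint and needs (2), which we do not claim for deep networks. Theorem 5.3 is a worst-case statement that uses an exactly invariant line. We report no experiments. Natural next steps are a guarantee for the last checkpoint, a version of Theorem 5.1 for $N{:}M$ masks, and tests of the budget on transformers.

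## A Preliminaries

Define the potential
$$\Psi_t=\gamma_t\sum_j\cosh u_{t,j}.$$
It satisfies $\Psi_t\ge\|\theta_t\|_1$ and $\Psi_t\ge\frac12\gamma_te^{\|u_t\|_\infty}$.

**Lemma A.1.** *If $\|a_t\|_\infty+\lambda\le\Gamma$ and $\eta_t\Gamma\le1$, then*
$$\Psi_{t+1}\le\Psi_t-\eta_t\langle a_t,\theta_t\rangle-\eta_t(\lambda-\eta_t\Gamma^2)\Psi_t .$$

*Proof.* We have
$$\Psi_{t+1}=\frac{\gamma_t}2\sum_j\sum_\pm e^{\pm u_{t,j}}\,e^{-\eta_t(\lambda\pm a_{t,j})}.$$
Apply $e^z\le1+z+z^2$, valid for $|z|\le1$, to the last factor. $\square$

**Lemma A.2.** *Let the steps $a_t$ be bounded, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Let $\phi\ge0$ be continuous, and put $F=\phi+\lambda\|\cdot\|_1$. Suppose that*
$$\langle a_t,\theta_t-\theta^*\rangle\ge\phi(\theta_t)-\phi(\theta^*)$$
*for all $t$ and all minimizers $\theta^*$ of $F$. Then $\theta_t$ converges to a minimizer of $F$.*

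*Proof.* Minimizers exist because $F$ is continuous and coercive. Fix one, $\theta^*$, and define the vectors $w^*=(\theta^*_+,\theta^*_-)$ and $w_t=\frac{\gamma_t}2(e^{u_t},e^{-u_t})$ in $\mathbb R^{2n}_{\ge0}$. Their relative entropy is
$$K_t=\sum_j\Big(w_j^*\log\frac{w_j^*}{w_{t,j}}-w_j^*+w_{t,j}\Big)\ge0 .$$
The update gives
$$K_{t+1}-K_t=\Psi_{t+1}-\Psi_t+\eta_t\langle a_t,\theta^*\rangle+\eta_t\lambda\|\theta^*\|_1.$$
The relative entropy between $w^*$ and $w_t/2$ is also nonnegative, which gives $\Psi_t\le2K_t+2\|\theta^*\|_1$. For all large $t$, Lemma A.1 therefore yields
$$K_{t+1}\le(1+2\Gamma^2\eta_t^2)K_t-\eta_t\big(F(\theta_t)-\min F\big)+2\Gamma^2\eta_t^2\|\theta^*\|_1 .$$
We use the deterministic lemma of Robbins and Siegmund (1971). If nonnegative sequences satisfy $K_{t+1}\le(1+b_t)K_t-c_t+b_t'$ with $b_t$ and $b_t'$ summable, then $K_t$ converges and $c_t$ is summable. Hence $K_t$ converges for every minimizer $\theta^*$, and $\liminf_tF(\theta_t)=\min F$.

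By coercivity, a subsequence of the iterates converges to a minimizer. Take this minimizer as $\theta^*$. The entries of $w_t$ are $\frac12(\sqrt{\theta_{t,j}^2+\gamma_t^2}\pm\theta_{t,j})$, and $\gamma_t\to0$. Thus $w_t\to w^*$ and $K_t\to0$ along the subsequence. Since $K_t$ converges, it tends to zero along the whole sequence, and so $\theta_t\to\theta^*$. $\square$

## B Main results

### B.1 Proof of Theorem 4.2

(a) Let $\phi(\theta)=\|\theta-\theta^*\|_*$, so that $\langle a_t,\theta_t-\theta^*\rangle=\phi(\theta_t)$. Choose $v\in\partial\|\theta^*\|_1$ with $\lambda\|v\|<1$. Then
$$F(\theta)-F(\theta^*)\ge\phi(\theta)+\lambda\langle v,\theta-\theta^*\rangle\ge(1-\lambda\|v\|)\,\phi(\theta).$$
So $\theta^*$ is the unique minimizer of $F$, and Lemma A.2 applies.

(b) Put $g=\nabla f(\theta_\infty)$. By continuity of $\nabla f$ and the definition of $S$, we have $\langle g,a_t\rangle\to\|g\|_*$. The weighted averages $-b_t$ from the proof of Theorem 4.1 therefore satisfy $\langle g,-b_t\rangle\to\|g\|_*$. That proof shows that a subsequence of $b_t$ converges to $\lambda v$, with $v\in\partial\|\theta_\infty\|_1$ and $\lambda\|v\|\le1$. $\square$

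### B.2 Proof of Theorem 5.1

The bound on $\theta_t-x_t$ is Theorem 4.1(b) with $m=k$ and $c=1$. For the second claim, write $\Delta_t=x_t-\theta^*$ and $g^*=\nabla f(\theta^*)$. Averages over $t=0,\dots,T-1$ are denoted by $\operatorname{avg}$ or by a bar. We use the elementary bounds
$$\|g\|_\infty\le\sqrt k\,\rho(g),\qquad\|P_tg\|_2\le\sqrt k\,\rho(g),\qquad|\langle g,\Delta_t\rangle|\le\sqrt{2k}\,\rho(g)\|\Delta_t\|_2 .\tag{3}$$
The last one holds because $\Delta_t$ is $2k$-sparse.

**Step 1: Regret.** The hypotheses give $\lambda\le\sqrt k$, $\ell\ge1$ and $\eta\le1/(4k)$. So Lemma A.1 applies with $\Gamma=2\sqrt k$, and $\lambda'=\lambda-4k\eta$ lies in $[0,\lambda]$. Summing the lemma, with $\Psi_0=n\gamma$, gives
$$\eta\sum_{t<T}\big(\langle a_t,\theta_t\rangle+\lambda'\|\theta_t\|_1\big)\le n\gamma-\Psi_T .$$
Since $\log(2y)\le y$ for $y>0$,
$$\|u_T\|_\infty\le\lambda\eta T+\log(2\Psi_T/\gamma)\le\lambda\eta T+\ell+\Psi_T/B .$$
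Consequently,
$$-\eta\sum_{t<T}\langle a_t,\theta^*\rangle=\langle u_T,\theta^*\rangle\le\lambda\eta T\|\theta^*\|_1+B\ell+\Psi_T .$$
Add the two sums and use $n\gamma\le B\ell$:
$$\operatorname{avg}\Big(\langle a_t,\theta_t-\theta^*\rangle+\lambda'\big(\|\theta_t\|_1-\|\theta^*\|_1\big)\Big)\le4k\eta B+\frac{2B\ell}{\eta T}=6B\sqrt{k\ell/T}.$$
The pruned part contributes $|\langle a_t,\theta_t-x_t\rangle|\le\sqrt k\,n\gamma\le\sqrt kB/T$. Also,
$$\|\theta_t\|_1-\|\theta^*\|_1\ge\|x_t\|_1-\|\theta^*\|_1\ge\langle\operatorname{sign}\theta^*,\Delta_t\rangle\ge-\sqrt s\|\Delta_t\|_2 .$$
We conclude that
$$\operatorname{avg}\big(\langle a_t,\Delta_t\rangle-\lambda\sqrt s\|\Delta_t\|_2\big)\le r:=7B\sqrt{k\ell/T}.\tag{4}$$

**Step 2: Restricted curvature.** Define
$$d_t=\sqrt{\frac{2L}kD_f(\theta^*,x_t)},\qquad \pi_t=\frac{\|P_t\nabla f(x_t)\|_2}{\sqrt k}.$$
We claim that
$$\|\Delta_t\|_2\le\frac{\sqrt{k\kappa}}Ld_t,\qquad f(x_t^+)\le f(x_t)-\frac{k\pi_t^2}{2L},\qquad\rho(\nabla f(x_t)-g^*)\le d_t .\tag{5}$$
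The first two inequalities follow from the lower and upper bounds in (2), respectively. For the third, let $\xi$ keep the $k$ largest-magnitude entries of $g^*-\nabla f(x_t)$. The point $y=\theta^*-\xi/L$ is $2k$-sparse, so
$$0\le D_f(y,x_t)=D_f(\theta^*,x_t)+\langle g^*-\nabla f(x_t),y-\theta^*\rangle+D_f(y,\theta^*)\le D_f(\theta^*,x_t)-\frac{\|\xi\|_2^2}{2L}.$$
Since $\|\xi\|_2^2=k\rho(g^*-\nabla f(x_t))^2$, the claim follows.

**Step 3: Reduction to a large excess loss.** Put
$$\mathcal E=\frac{2L}k\Big(\min_{t<T}f(x_t^+)-f(\theta^*)\Big),\qquad z=2\sqrt{2\kappa}\,\zeta .$$
If $\mathcal E\le z^2$, the excess loss is at most $4k\zeta^2/\mu$ and we are done. Assume from now on that $\mathcal E>z^2$.

We have $\langle\nabla f(x_t),\Delta_t\rangle=D_f(\theta^*,x_t)+f(x_t)-f(\theta^*)$. Using (5) for this term, and (3) and (5) for the gradient error, we get
$$\frac{2L}k\langle g_t,\Delta_t\rangle\ge d_t^2+\pi_t^2+\mathcal E-zd_t=\pi_t^2+\Big(d_t-\frac z2\Big)^2+\mathcal E-\frac{z^2}4=:\omega_t^2,\tag{6}$$
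with $\omega_t>0$. In particular, $g_t\ne0$. Set $h_t=\omega_t+z$. Since $\zeta\le z/2$, the definition of $\omega_t$ and (5) give
$$\pi_t\le h_t,\qquad\sqrt{\mathcal E}\le h_t,\qquad\rho(g_t-g^*)\le d_t+\zeta\le h_t .\tag{7}$$

**Step 4: The masks capture $g^*$.** Let $\rho^*=\rho(g^*)$. We show that $\rho^*\le8\bar h$. Since $g_i=\rho(g_i)a_i$ and $\rho(a_i)=1$,
$$\rho(\rho^*a_i-g^*)\le|\rho^*-\rho(g_i)|+\rho(g_i-g^*)\le2h_i .$$
Thus $y_t=\rho^*\sum_{i<t}a_i$ satisfies $\rho(y_t-tg^*)\le2\sum_{i<t}h_i$.

Now $y_t=-\rho^*u_t/\eta$, and $|\theta_t|$ is a strictly increasing function of $|u_t|$. So $P_t$ also selects $k$ largest magnitudes of $y_t$, which means that $\rho(y_t)=\|P_ty_t\|_2/\sqrt k$. By (3), (5) and (7),
$$\begin{aligned}
t\rho^*&\le\frac{\|P_ty_t\|_2}{\sqrt k}+2\sum_{i<t}h_i\le t\,\frac{\|P_tg^*\|_2}{\sqrt k}+4\sum_{i<t}h_i\\
&\le t(\pi_t+d_t)+4\sum_{i<t}h_i\le2th_t+4\sum_{i<t}h_i .
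\end{aligned}$$
Sum over $t<T$. The left side becomes $\rho^*T(T-1)/2$. On the right, the coefficient of $h_t$ is $2t+4(T-1-t)\le4(T-1)$. Hence $\rho^*\le8\bar h$, and (7) gives
$$\operatorname{avg}\rho(g_t)\le9\bar h .\tag{8}$$

**Step 5: Conclusion.** By (5), (7) and the assumption on $k$,
$$\frac{2L}k\lambda\sqrt s\|\Delta_t\|_2\le2\lambda\sqrt{\kappa s/k}\;d_t\le\frac{h_t}{10}.$$
Multiply (4) by $2L/k$ and insert (6):
$$\operatorname{avg}\frac{\omega_t^2}{\rho(g_t)}\le\frac{\bar h}{10}+\frac{2Lr}k .$$
The Cauchy–Schwarz inequality and (8) now give
$$\bar h^2-2z\bar h\le\bar\omega^2\le\operatorname{avg}\rho(g_t)\cdot\operatorname{avg}\frac{\omega_t^2}{\rho(g_t)}\le9\bar h\Big(\frac{\bar h}{10}+\frac{2Lr}k\Big).$$
Dividing by $\bar h>0$ and using (7), we obtain $\sqrt{\mathcal E}\le\bar h\le20z+180Lr/k$. Finally,
$$\min_{t<T}f(x_t^+)-f(\theta^*)=\frac{k\mathcal E}{2L}\le3200\,\frac{k\zeta^2}\mu+1260^2\,\frac{LB^2\ell}T.\qquad\square$$

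### B.3 Proof of Corollary 5.2

The sum of the $m$ largest singular values is a norm. Applying it to $u_t=u_0-\sum_{i<t}\eta_ia_i$ gives $\sigma_m(u_t)\le\|u_0\|_{\rm op}+c\tau_t$. Theorem 4.1(b) follows as before.

For the potential, define
$$\hat u=\begin{pmatrix}0&u\\u^\top&0\end{pmatrix},\qquad\Psi_t=\frac{\gamma_t}2\operatorname{tr}e^{\hat u_t}.$$
The eigenvalues of $\hat u$ are the numbers $\pm\sigma_j(u)$, together with zeros. Hence $\Psi_t\ge\|\theta_t\|_{\rm nuc}$ and $\Psi_t\ge\frac12\gamma_te^{\|u_t\|_{\rm op}}$, and $\Psi_0=n\gamma$ when $u_0=0$. Moreover, $\operatorname{tr}(e^{\hat u}\hat a)=2\langle\sinh u,a\rangle$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric $A,A'$. Combine it with
$$e^{-\eta(\hat a+\lambda I)}\preceq(1-\eta\lambda+\eta^2\Gamma^2)I-\eta\hat a,$$
which holds when $\|a\|_{\rm op}+\lambda\le\Gamma\le1/\eta$. This proves Lemma A.1 for matrices.

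Appendix B.2 uses three further facts about coordinates.

- The bounds (3) follow from von Neumann's trace inequality, since $P_tg$ has rank at most $k$ and $\Delta_t$ has rank at most $2k$.
- In Step 1, $\operatorname{sign}\theta^*$ is replaced by the polar factor of $\theta^*$. This is a subgradient of the nuclear norm, with Frobenius norm at most $\sqrt s$.
- In Step 4, $\theta_t$ and $u_t$ have the same ordered singular vectors. So $\rho(y_t)=\|P_ty_t\|_2/\sqrt k$ still holds.

With $\xi$ in Step 2 taken to be the truncated singular value decomposition, the rest of the proof is unchanged. $\square$

### B.4 Proof of Theorem 5.3

We trap the iterates on a line, as Wilson et al. (2017) did to study the generalization of adaptive methods.

Let $m=n-2$, let $q\in[1,2]$ be dual to $p$, and put $\delta=m^{q/2-1}\in(0,1]$. Let $w=m^{-1/2}(0,0,1,\dots,1)$ and $\theta_w=\langle w,\theta\rangle$. Let $Q$ project onto the orthogonal complement of $e_1,e_2,w$. Define
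$$r_1=\theta_1+\theta_w-1,\qquad r_2=\theta_1+\theta_2-\delta\theta_w,\qquad r_3=\theta_2,$$
$$f(\theta)=\tfrac12\big(r_1^2+r_2^2+r_3^2+\|Q\theta\|_2^2\big).$$

**Conditioning.** The linear map $(\theta_1,\theta_2,\theta_w)\mapsto y=(r_1+1,r_2,r_3)$ has squared Frobenius norm $5+\delta^2\le6$. Its inverse is
$$\theta_1=\frac{\delta y_1+y_2-y_3}{1+\delta},\qquad\theta_2=y_3,\qquad\theta_w=\frac{y_1-y_2+y_3}{1+\delta},$$
with squared Frobenius norm $1+(5+\delta^2)/(1+\delta)^2\le6$. So the Hessian of $f$ has its eigenvalues in $[1/6,6]$. The vector $\theta^*=(2/3,-1/3,0,\dots,0)$ has loss $1/6$, which proves (a).

**An invariant line.** On the line spanned by $\delta e_1+w$, we have $r_2=r_3=0$ and $Q\theta=0$. There, $\nabla f=r_1(e_1+w)$. As long as the iterates stay on the line, every momentum buffer is also a multiple of $e_1+w$.

The $L_p$ steepest direction for $e_1+w$ is proportional to its entrywise power $q-1$, with zero entries kept at zero. This vector is $e_1+m^{1-q/2}w$, which lies on the line. Weight decay preserves the line as well. By induction, all iterates lie on it.

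For $p=\infty$, the line is spanned by $(1,0,1,\dots,1)$. The gradient histories of the coordinates $j\ne2$ are positive multiples of each other, so Adam with $\epsilon=0$ assigns them the same step. It assigns step zero to coordinate $2$. AdamW and HORST update each coordinate by one common function of its value and its step, and this function maps $(0,0)$ to $0$. They therefore stay on the line too.

**Every mask is poor.** At a nonzero point of the line, coordinate $2$ is the only zero entry. A magnitude mask of size $k\le m/9$ thus omits it. Let $\theta$ be supported on such a mask. By Cauchy–Schwarz, $\theta_w^2\le\frac km\sum_{j\ge3}\theta_j^2$, and so
$$\|Q\theta\|_2^2=\sum_{j\ge3}\theta_j^2-\theta_w^2\ge8\theta_w^2 .$$
Since $\theta_2=0$, we have $1=-r_1+r_2+(1+\delta)\theta_w$. A second application of Cauchy–Schwarz gives
$$1\le\Big(2+\frac{(1+\delta)^2}8\Big)\big(r_1^2+r_2^2+8\theta_w^2\big)\le5f(\theta).\qquad\square$$

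### B.5 Proof of Theorem 6.2

We apply Lemma A.2 with $\phi(W)=\|WX-Y\|_{\rm nuc}/\|X\|_{\rm op}$.

**The step points toward every interpolant.** Let $W^*X=Y$. Put $\Delta=W-W^*$, $E=\Delta X$ and $G=\nabla f(W)=EX^\top$. If $y^\top G=0$, then $\|y^\top E\|_2^2=y^\top G\Delta^\top y=0$. The converse is clear, so $GG^\top$ and $EE^\top$ have the same range. All inverses below are taken on this range.

We have $GG^\top=EX^\top XE^\top\preceq\|X\|_{\rm op}^2EE^\top$. The map $A\mapsto A^{-1/2}$ reverses the order of positive definite matrices. Since $S(G)=(GG^\top)^{-1/2}G$,
$$\langle S(G),\Delta\rangle=\operatorname{tr}\big((GG^\top)^{-1/2}EE^\top\big)\ge\frac{\operatorname{tr}\big((EE^\top)^{1/2}\big)}{\|X\|_{\rm op}}=\phi(W)-\phi(W^*).$$

**The penalty is exact.** By linear programming duality, $\langle Z,Y\rangle$ is the minimum $L_1$ norm of an interpolant. For every $W$,
$$\|W\|_1\ge\langle ZX^\top,W\rangle\ge\langle Z,Y\rangle-\|Z\|_{\rm op}\|WX-Y\|_{\rm nuc}.$$
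Therefore
$$F(W)\ge\lambda\langle Z,Y\rangle+\big(1-\lambda\|Z\|_{\rm op}\|X\|_{\rm op}\big)\phi(W).$$
So the minimizers of $F$ are exactly the minimum $L_1$ interpolants, and Lemma A.2 gives convergence to one of them.

Finally, suppose that $XX^\top$ is invertible. Choose $V\in\partial\|W^\circ\|_1$ with $\|V\|_{\rm op}=\nu(W^\circ)$, and put $Z=V(XX^\top)^{-1}X$. Then $ZX^\top=V$ and $\langle Z,Y\rangle=\|W^\circ\|_1$, so $Z$ solves the linear program. It satisfies $\|Z\|_{\rm op}\|X\|_{\rm op}\le\sqrt\kappa\,\nu(W^\circ)$. $\square$
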